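# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR THE $\mathbb L_p$-ERROR OF MONOTONE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Consider a monotone function $\lambda$ on $[0,1]$ whose derivative is bounded away from zero, estimated by the slope of the concave majorant (or convex minorant) of an estimator of its primitive. Under a Brownian embedding assumption and two boundary conditions, Durot (2007) proved that the $\mathbb L_p$-error, $1\le p<5/2$, is asymptotically Gaussian. We give a short, self-contained proof. A change of clock couples the inverse of the estimator with a single stationary process, and a stopping time argument bounds the coupling error. The proof also needs weaker hypotheses: the Hölder exponent of $\lambda'$ has to exceed $1/2$ rather than $3/4$, and the exponent of the embedding has to exceed $6$ rather than $12$.

**1. Introduction.** The classical estimators of a monotone density, regression mean and failure rate, due to Grenander [7], Brunk [1] and Huang and Wellner [12], are all obtained by differentiating the concave majorant or convex minorant of a cumulative estimator. Their pointwise limit law is not Gaussian, but that of their global error is. This was found for the $\mathbb L_1$-error of the Grenander estimator by Groeneboom [8]; see Groeneboom, Hooghiemstra and Lopuhaä [10]. Durot [2] treated regression, and Kulikov and Lopuhaä [15] treated the $\mathbb L_p$-error in the density model. Theorem 2 of Durot [3] covers all these cases in one general setting. A survey is given in [4].

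The proof in [3] rests on local risk bounds, on moment bounds for the inverse process and on a comparison result for locations of maxima, Proposition 1 of [2]. It passes through three successive approximations of the inverse process. The last of them is not stationary, so further approximations are needed to find the variance. The boundedness of Chernoff's density, taken from Groeneboom [9], is also used. The later extensions to the Hellinger loss [16] and to the Cox model [5] follow the same scheme, and we know of no shorter proof in the literature.

In this paper we prove the theorem from textbook properties of Brownian motion and Lyapunov's central limit theorem. Two devices shorten the argument. First, we build from the noise one Brownian motion, run on a clock for which the local maximization problem is the same at every point of $[0,1]$. The approximating process is then exactly stationary, and the asymptotic mean and variance can be read off. Second, we use the fact that the $\varepsilon$-near-maximizers of Brownian motion with parabolic drift, in a fixed window, form a set of expected diameter $O(\varepsilon)$. This takes a few lines to prove and lets us reach the stationary process in one approximation. Since the bound is linear in $\varepsilon$, it also weakens two hypotheses, as was anticipated in [3], Section 2. We need no moment bounds for the inverse process, because the remaining interior estimates hold pathwise on one event of high probability.

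Several ingredients are borrowed. The inverse process, and the idea that it looks locally like a stationary process, are due to Groeneboom [8]. From [3, 10, 15] we take the passage to the inverse, the random shift of levels that absorbs a Brownian bridge and the use of Bernstein's blocks. The interpolation at the boundary and the use of symmetry to remove the bridge follow [3]. Estimates on near-maximizers are not new either. Ota [17] studies them for Gaussian processes and, in the Brownian case, also considers the event that a fixed point lies between two near-maximizers. Related results are the twin peaks estimate of Ganguly and Hammond [6] and the anti-concentration inequality that Han and Kato [11] apply to isotonic regression at a point. We prove the version we need.

Section 2 states the theorem and Section 3 gives applications. They are proved in Sections 4 and 5, respectively.

**2. Main result.** Let $\lambda:[0,1]\to\mathbb R$ be monotone, let $\Lambda(t)=\int_0^t\lambda(u)\,du$, and let the cadlag step process $\Lambda_n$ be an estimator of $\Lambda$. Put $M_n=\Lambda_n-\Lambda$.

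DEFINITION 1. On $(0,1)$, the estimator $\hat\lambda_n$ is the left derivative of the least concave majorant of $\Lambda_n$ if $\lambda$ is nonincreasing, and of its greatest convex minorant if $\lambda$ is nondecreasing. It is extended to $0$ and $1$ by one-sided limits.

The first three assumptions are those of [3], with the same labels.

(A1) $\lambda$ is monotone and differentiable, and $0<\inf|\lambda'|\le\sup|\lambda'|<\infty$.

(A2′) For some $C>0$, all $x>0$ and $t\in\{0,1\}$,
$$\mathbb E\Big[\sup_{u\in[0,1],\ x/2\le|t-u|\le x}(M_n(u)-M_n(t))^2\Big]\le\frac{Cx}{n}.$$

(A3) $\hat\lambda_n(0)=O_{\mathbb P}(1)$ and $\hat\lambda_n(1)=O_{\mathbb P}(1)$.

(A4′) For some $q>6$ and suitable versions of $M_n$ and $B_n$,
$$\sup_{t\in[0,1]}|M_n(t)-n^{-1/2}B_n(L(t))|=O_{\mathbb P}(n^{-1+1/q}).$$
Here $B_n$ is a Brownian motion or a Brownian bridge, and $L$ is a twice differentiable function on $[0,1]$ with $\inf L'>0$ and $\sup|L''|<\infty$.

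For a standard two-sided Brownian motion $W$, let $X(a)$ be the greatest maximizer of $u\mapsto W(u)-(u-a)^2$, and put
$$Z(a)=X(a)-a,\qquad k_p=\int_0^\infty\operatorname{cov}(|Z(0)|^p,|Z(a)|^p)\,da.$$
The proof will show that $k_p$ and all moments of $X(0)$ are finite.

THEOREM 1. *Let* (A1), (A2′), (A3) *and* (A4′) *hold, and let $\lambda'$ be Hölder continuous with exponent $s>1/2$. For $p\in[1,5/2)$, put*
$$\mathcal J_n=n^{p/3}\int_0^1|\hat\lambda_n(t)-\lambda(t)|^p\,dt.$$
*Then $n^{1/6}(\mathcal J_n-m_p)\to\mathcal N(0,\sigma_p^2)$ in distribution, where*
$$m_p=\mathbb E|X(0)|^p\int_0^1|4\lambda'(t)L'(t)|^{p/3}\,dt,\qquad \sigma_p^2=8k_p\int_0^1|4\lambda'(t)L'(t)|^{2(p-1)/3}L'(t)\,dt.$$

Theorem 2 of [3] has the same conclusion. It requires $s>3/4$, and its assumption (A4) requires, for some $q>12$, that the supremum in (A4′) exceed $xn^{-1+1/q}$ with probability at most $C_qx^{-q}$ for all $x\in(0,n]$. This implies (A4′), so Theorem 1 contains that result. We do not claim that the thresholds $1/2$ and $6$ are optimal.

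The proof explains the constants. Define an amplitude and a clock by
$$\kappa(t)=|4\lambda'(t)L'(t)|^{1/3},\qquad \tau(t)=\int_0^t\frac{|\lambda'(x)|}{\kappa(x)}\,dx.$$
For each $n$ we construct $W$ so that
$$\mathcal J_n=\int_0^1\kappa(t)^p\,|Z(n^{1/3}\tau(t))|^p\,dt+o_{\mathbb P}(n^{-1/6}).\tag{1}$$
The integral is a weighted average of a stationary process, and its mean is exactly $m_p$.

**3. Applications.** Theorems 3–6 of [3] give conditions for (A2′), (A3) and (A4) in the random censorship, Poisson process, regression and density models. Under those conditions, Theorem 1 applies as soon as $s>1/2$. In regression it also lowers the required number of moments from more than twelve to more than six.

COROLLARY 1. *Let $\Lambda_n(t)=n^{-1}\sum_{i\le nt}(\lambda(i/n)+e_i)$, where the $e_i$ are i.i.d. and centered, with variance $\sigma^2>0$ and a finite moment of order $q>6$. If* (A1) *holds and $\lambda'$ is Hölder continuous with exponent $s>1/2$, then the conclusion of Theorem 1 holds for all $p\in[1,5/2)$, with $L(t)=\sigma^2t$.*

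**4. Proof of Theorem 1.** The letters $K$ and $c$ stand for positive nonrandom constants that do not depend on $n$ and may vary between occurrences. We begin with two lemmas on Brownian motion. They use the classical formulas for crossing a line (see, e.g., [13]): for $b\ge0$ and $\beta>0$,
$$\mathbb P\big(W(y)\ge b+\beta y\text{ for some }y\ge0\big)=e^{-2b\beta},\tag{2}$$
$$\mathbb P\big(W(y)\le b+\beta y\text{ for all }y\in[0,1]\big)=\Phi(\beta+b)-e^{-2b\beta}\Phi(\beta-b)\le(1+2\beta)b,\tag{3}$$
where $\Phi$ is the standard Gaussian distribution function.

The variable $Z(a)$ is the greatest maximizer of
$$Y_a(y)=W(a+y)-W(a)-y^2,\qquad y\in\mathbb R,$$
so the process $Z$ is stationary. If $|Z(0)|>m$, then $W(y)\ge y^2\ge(m^2+m|y|)/2$ at $y=Z(0)$. Hence, by (2),
$$\mathbb P(|Z(0)|>m)\le2e^{-m^3/2}\qquad\text{for all }m>0.\tag{4}$$

LEMMA 1. *For $a\in\mathbb R$, $m\ge1$ and $\varepsilon>0$, let*
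$$A=\Big\{y\in[-m,m]:Y_a(y)\ge\max_{\mathbb R}Y_a-\varepsilon\Big\}.$$
*Then $\mathbb E(\operatorname{diam}A)\le28m^2\varepsilon$, where the empty set has diameter zero.*

PROOF. We may take $a=0$, and we write $Y=Y_0$. Fix $x\in[-m,m]$ and let
$$T=m\wedge\inf\Big\{y\ge x:Y(y)\ge\max_{[-m,x]}Y-\varepsilon\Big\}.$$
This is a stopping time for the Brownian motion $W(y)-W(-m)$, $y\ge-m$.

Suppose that $A$ meets both $[-m,x]$ and $[x,m]$. The point of $A$ in $[x,m]$ shows that the infimum is attained no later than $m$. The point in $[-m,x]$ then shows that $Y(T)\ge\max_{\mathbb R}Y-2\varepsilon$. Therefore,
$$W(T+y)-W(T)\le2\varepsilon+2Ty+y^2\le2\varepsilon+3my\qquad\text{for all }y\in[0,1].$$
By the strong Markov property and (3), this has probability at most $14m\varepsilon$. The diameter of $A$ is the Lebesgue measure of the set of those $x$ for which $A$ meets both intervals, so it remains to integrate over $x\in[-m,m]$. □

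Letting $\varepsilon\downarrow0$ shows that $Y_0$ almost surely has only one maximizer. By time reversal, $Z(0)$ is thus symmetric. Also $\mathbb P(Z(0)=0)=0$, by (3) with $b=0$ and $\beta=1$.

LEMMA 2. *Let $f$ be a Borel function of at most polynomial growth and let $w$ be continuous on $[0,1]$. Then $\rho(a)=\operatorname{cov}(f(Z(0)),f(Z(a)))$ is integrable and, as $N\to\infty$,*
$$S_N=N^{1/2}\int_0^1w(t)\{f(Z(N\tau(t)))-\mathbb Ef(Z(0))\}\,dt$$
*converges in distribution to the centered Gaussian law with variance $2\int_0^\infty\rho\cdot\int_0^1w^2/\tau'$.*

PROOF. Let $Z_m(a)$ be the greatest maximizer of $Y_a$ on $[-m,m]$. It depends only on the increments of $W$ in $[a-m,a+m]$. It equals $Z(a)$ unless $|Z(a)|>m$, and in particular $|Z_m(a)|\le|Z(a)|$. So (4) gives
$$\|f(Z(a))-f(Z_m(a))\|_2\le Ke^{-m}.\tag{5}$$
For $m=|a|/2$, the variables $Z_m(0)$ and $Z_m(a)$ are independent, whence $|\rho(a)|\le Ke^{-|a|/2}$.

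Let $\tilde w=(w/\tau')\circ\tau^{-1}$ on $[0,\tau(1)]$ and $\tilde w=0$ elsewhere. Then
$$S_N=N^{-1/2}\int_0^{N\tau(1)}\tilde w(a/N)\{f(Z(a))-\mathbb Ef(Z(0))\}\,da,$$
and by dominated convergence
$$\operatorname{var}S_N=\int_{\mathbb R}\rho(a)\int_{\mathbb R}\tilde w(x)\tilde w(x+a/N)\,dx\,da\to\int_{\mathbb R}\rho\cdot\int_{\mathbb R}\tilde w^2.$$
This is the stated variance.

Now take $m=\log N$. By (5), replacing $Z$ with $Z_m$ changes $S_N$ by $o(1)$ in $\mathbb L_2$. After this replacement, cut $[0,N\tau(1)]$ into $O(N/m^3)$ intervals of lengths alternately $m^3$ and $2m$, truncating the last one. The short intervals contribute independent centered terms of variance $O(m^2/N)$ each, so their sum tends to zero in $\mathbb L_2$. The long intervals contribute independent centered terms whose third absolute moments sum to $O(m^6N^{-1/2})$. Lyapunov's theorem, or Chebyshev's inequality if the limiting variance is zero, completes the proof. □

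Apply Lemma 2 with $N=n^{1/3}$, $f(z)=|z|^p$ and $w=\kappa^p$. Since $1/\tau'=4L'/\kappa^2$, the limiting variance is $8k_p\int_0^1\kappa^{2p-2}L'=\sigma_p^2$. Thus Theorem 1 follows from (1), which we now prove.

Changing all signs if necessary, we assume that $\lambda$ decreases. We may also assume $s\le1$. Fix $\gamma$ with $1/2<\gamma<\min(s,1-3/q)$ and set
$$N=n^{1/3},\qquad \ell=\log n,\qquad \delta=\ell/N,\qquad \varepsilon=N^{-\gamma}.$$
For every fixed $k$,
$$\ell^k\delta^s=o(\varepsilon)\qquad\text{and}\qquad\ell^k\varepsilon=o(N^{-1/2}).\tag{6}$$
Throughout, $n$ is large. Bounds written $O(\cdot)$ or $o(\cdot)$ are nonrandom and uniform in all the variables involved.

• *Step* 1. We localize the inverse process. Write $B_n(x)=W_n(x)-\xi x$, where $W_n$ is a Brownian motion. Here $\xi=0$ if $B_n$ is a Brownian motion; otherwise $\xi$ is a standard Gaussian variable independent of $B_n$, defined on an enlarged space. Put $G=W_n\circ L$. Let $\Lambda_n^+(t)=\max(\Lambda_n(t),\Lambda_n(t-))$, with $\Lambda_n^+(0)=\Lambda_n(0)$, and define $R$ by
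$$\Lambda_n^+=\Lambda+n^{-1/2}(G-\xi L)+R.\tag{7}$$
Let $\Omega_n$ be the event on which $|\xi|\le\ell$, $N^2\sup|R|\le\varepsilon$ and
$$|B_n(L(v))-B_n(L(t))|\le\ell\,|v-t|^{1/2}\qquad\text{whenever }|v-t|\ge\delta.$$
By (A4′) and the continuity of $\Lambda$ and $B_n\circ L$, we have $N^2\sup|R|=O_{\mathbb P}(N^{-1+3/q})$. Together with Lévy's modulus of continuity, this gives $\mathbb P(\Omega_n)\to1$.

Let $\hat U(a)$ be the greatest maximizer of $\Lambda_n^+(u)-au$ on $[0,1]$. The supporting line of slope $a$ meets the concave majorant of $\Lambda_n^+$ along an interval whose endpoints are the smallest and the greatest maximizer. This gives the usual switching relation
$$\hat\lambda_n(t)\ge a\iff\hat U(a)\ge t,\qquad t\in(0,1).\tag{8}$$
Let $g(a)$ be the maximizer of $\Lambda(u)-au$ on $[0,1]$. Thus $g=\lambda^{-1}$ on $[\lambda(1),\lambda(0)]$, and $g$ is constant on either side of this interval.

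When $u$ moves from $g(a)$ to $v$, the function $\Lambda(u)-au$ loses at least $c(v-g(a))^2$, by (A1). If $|v-g(a)|\ge\delta$, then on $\Omega_n$ the function $\Lambda_n^+-\Lambda$ gains at most $(\ell^{-1/2}+2\varepsilon\ell^{-2})(v-g(a))^2$, which is less. Hence
$$\sup_{a\in\mathbb R}|\hat U(a)-g(a)|\le\delta\qquad\text{on }\Omega_n.\tag{9}$$

• *Step* 2. We deal with the boundary. Let $\bar\lambda(t)$ be the point of $[\lambda(1),\lambda(0)]$ closest to $\hat\lambda_n(t)$. We claim that
$$\mathcal J_n=N^p\int_0^1|\bar\lambda-\lambda|^p+o_{\mathbb P}(N^{-1/2}).\tag{10}$$
Put $D_0=(\hat\lambda_n-\lambda(0))_+$ and $D_1=(\lambda(1)-\hat\lambda_n)_+$. On $\Omega_n$, (8) and (9) show that $D_0$ vanishes outside $[0,\delta]$ and $D_1$ outside $[1-\delta,1]$. Wherever one of them is positive, we therefore have $|\bar\lambda-\lambda|\le K\delta$. So
$$0\le\int_0^1|\hat\lambda_n-\lambda|^p-\int_0^1|\bar\lambda-\lambda|^p\le K\Big(\delta^{p+1}+\int_0^\delta D_0^p+\int_{1-\delta}^1D_1^p\Big).$$

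For $t\in(0,1)$ and $a=\hat\lambda_n(t)$, the point $u=\hat U(a)$ satisfies $u\ge t$ and $au\le\Lambda_n^+(u)-\Lambda_n(0)$. As $\Lambda(u)\le\lambda(0)u$, it follows that
$$D_0(t)\le\sup_{v\ge t/2}\frac{|M_n(v)-M_n(0)|}{v}.$$
Using (A2′) with $x=2^kt$, $k\ge0$, we obtain
$$\mathbb ED_0(t)^2\le\sum_{k\ge0}\frac{C2^kt/n}{(2^{k-1}t)^2}=\frac{8C}{nt}.$$
Since $p<5/2$, we can choose $r$ with $p-1/2<r<\min(p,2)$. By Jensen's inequality,
$$\mathbb E\int_0^\delta D_0^r\le K\delta(n\delta)^{-r/2}\le K\delta^{1+r}.$$
Monotonicity and (A3) then give
$$\int_0^\delta D_0^p\le D_0(0)^{p-r}\int_0^\delta D_0^r=O_{\mathbb P}(\delta^{1+r})=o_{\mathbb P}(N^{-p-1/2}).$$
The same argument applies to $D_1$, using the smallest maximizer $u$, which satisfies $u\le t$ and $a(1-u)\ge\Lambda_n(1)-\Lambda_n^+(u)$. This proves (10).

• *Step* 3. We pass to the inverse, working on $\Omega_n$. Let $a\in(\lambda(1),\lambda(0))$. By (8), apart from a null set of pairs $(t,a)$, the level $a$ lies between $\lambda(t)$ and $\bar\lambda(t)$ exactly when $t$ lies between $g(a)$ and $\hat U(a)$. By Fubini's theorem,
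$$\begin{aligned}\int_0^1|\bar\lambda-\lambda|^p&=\int_{\lambda(1)}^{\lambda(0)}\Big|\int_{g(a)}^{\hat U(a)}p|a-\lambda(t)|^{p-1}\,dt\Big|\,da\\&=\int_{\lambda(1)}^{\lambda(0)}\frac{|a-\lambda(\hat U(a))|^p}{|\lambda'(g(a))|}\,da+O(\delta^{p+s}).\end{aligned}\tag{11}$$
For the second equality, insert in the inner integral the factor $\lambda'(t)/\lambda'(g(a))$, which is $1+O(\delta^s)$ by (9), and integrate exactly.

To absorb the term $\xi L$ in (7), we parametrize the levels by
$$\mu(t)=\lambda(t)-n^{-1/2}\xi L'(t),\qquad\text{and we put}\qquad U(t)=\hat U(\mu(t)).$$
Both $\mu-\lambda$ and $\mu'-\lambda'$ are $o(\delta)$. Hence $\mu$ is Lipschitz and decreasing, $|g(\mu(t))-t|\le\delta$, and
$$|U(t)-t|\le2\delta,\qquad \frac{\mu'(t)}{\lambda'(g(\mu(t)))}=1+O(\delta^s).\tag{12}$$
The last integrand in (11) is $O(\delta^p)$ for all $a$ within distance $\delta$ of $[\lambda(1),\lambda(0)]$. We may thus move the limits of integration to $\mu(1)$ and $\mu(0)$ at a cost $O(\delta^{p+1})$, and substitute $a=\mu(t)$. In view of (6), (10) and (12), this yields
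$$\mathcal J_n=\int_0^1|H(t)|^p\,dt+o_{\mathbb P}(N^{-1/2}),\qquad H(t)=N\{\mu(t)-\lambda(U(t))\}.\tag{13}$$
Note that $H=O(\ell)$ on $\Omega_n$.

• *Step* 4. We couple $U$ with the stationary process. Let $\alpha=(L'/\tau')^{1/2}$. The functions $\alpha$, $\kappa$ and $\tau'$ are positive and $s$-Hölder on $[0,1]$, and the clock $\tau$ was chosen so that
$$\alpha=\frac{|\lambda'|}{2(\tau')^2}.\tag{14}$$
Define $W$ on $[0,N\tau(1)]$ by the Wiener integral
$$W(N\tau(t))=N^{1/2}\int_0^t\frac{dG(x)}{\alpha(x)}.$$
The right-hand side is a continuous centered Gaussian process with independent increments and variance $N\int_0^tL'/\alpha^2=N\tau(t)$. So $W$ is a standard Brownian motion, and we extend it to $\mathbb R$ with independent increments. With $Z$ built from this $W$, put
$$Q(t)=\kappa(t)Z(N\tau(t))-N^{-1/2}\xi L'(t).$$
We show that $H$ can be replaced by $Q$ in (13).

Fix $t\in[2\delta,1-2\delta]$, and let $\theta=N\tau(t)$ and $I=[t-2\delta,t+2\delta]$. For $v\in I$, put
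$$y(v)=N\tau(v)-\theta=N\tau'(t)(v-t)+O(\ell\delta^s).\tag{15}$$
Then $[-c\ell,c\ell]\subset y(I)\subset[-K\ell,K\ell]$. On $\Omega_n$, the point $U(t)$ belongs to $I$ and maximizes
$$F(v)=N^2\{\Lambda_n^+(v)-\Lambda_n^+(t)-\mu(t)(v-t)\}.$$
By (7),
$$\begin{aligned}F(v)={}&N^2\{\Lambda(v)-\Lambda(t)-\lambda(t)(v-t)\}+N^{1/2}\{G(v)-G(t)\}\\&-N^{1/2}\xi\{L(v)-L(t)-L'(t)(v-t)\}+N^2\{R(v)-R(t)\}.\end{aligned}$$
By Taylor's formula, (14) and (15), the first term is $-\alpha(t)y(v)^2+O(\ell^2\delta^s)$. On $\Omega_n$, the third is $O(\ell^3N^{-3/2})$ and the fourth is $O(\varepsilon)$. The second equals
$$\alpha(t)\{W(\theta+y(v))-W(\theta)\}+\eta(v),\qquad \eta(v)=N^{1/2}\int_t^v\Big(1-\frac{\alpha(t)}{\alpha(x)}\Big)\,dG(x).$$
On either side of $t$, the process $\eta$ is a deterministically time-changed Brownian motion, with variance at most $K\ell\delta^{2s}$ on $I$. Since $\gamma<s$, the reflection principle and (4) show that the event
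$$\Gamma_t=\Big\{\sup_I|\eta|\le\varepsilon,\ Z(\theta)\in y(I)\Big\}$$
has probability at least $1-1/n$, uniformly in $t$.

On $\Omega_n\cap\Gamma_t$ we have thus obtained
$$F(v)=\alpha(t)Y_\theta(y(v))+O(\varepsilon),\qquad v\in I.$$
Comparing the values of $F$ at $U(t)$ and at $y^{-1}(Z(\theta))$ gives
$$Y_\theta(y(U(t)))\ge\max_{\mathbb R}Y_\theta-K\varepsilon.$$
So $y(U(t))$ and $Z(\theta)$ both lie in the set $A$ of Lemma 1, taken with $(\theta,K\ell,K\varepsilon)$ in place of $(a,m,\varepsilon)$. The diameter $\Delta_t$ of this set satisfies $\mathbb E\Delta_t\le K\ell^2\varepsilon$.

By (15) and the identity $\kappa\tau'=|\lambda'|$,
$$H(t)=\kappa(t)y(U(t))-N^{-1/2}\xi L'(t)+O(\ell\delta^s).$$
On $\Omega_n\cap\Gamma_t$, the variables $H(t)$ and $Q(t)$ are therefore $O(\ell)$ and differ by at most $K(\Delta_t+\varepsilon)$, so that
$$\big||H(t)|^p-|Q(t)|^p\big|\le K\ell^{p-1}(\Delta_t+\varepsilon).$$
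On $\Omega_n\setminus\Gamma_t$, and for $t$ within $2\delta$ of the boundary, we use only that $H=O(\ell)$ and that each moment of $Q(t)$ is uniformly bounded. With the Cauchy–Schwarz inequality, the three contributions add up to
$$\mathbb E\Big[\mathbb 1_{\Omega_n}\int_0^1\big||H|^p-|Q|^p\big|\Big]\le K(\ell^{p+1}\varepsilon+\ell^pn^{-1/2}+\ell^p\delta)=o(N^{-1/2}).$$
Hence
$$\mathcal J_n=\int_0^1|Q(t)|^p\,dt+o_{\mathbb P}(N^{-1/2}).\tag{16}$$

• *Step* 5. It remains to remove $\xi$. Let $f(z)=p|z|^{p-1}\operatorname{sign}(z)$ and
$$\omega_N(z)=\sup_{0<|h|\le N^{-1/4}}\Big|\frac{|z+h|^p-|z|^p}{h}-f(z)\Big|.$$
We have $\omega_N(z)\le2p(1+|z|)^{p-1}$, and $\omega_N(z)\to0$ for $z\ne0$. As $Z(0)\ne0$ almost surely, dominated convergence gives $\mathbb E\omega_N(Z(0))\to0$. Taking $h=-N^{-1/2}\xi L'(t)/\kappa(t)$, we find that on $\Omega_n$,
$$N^{1/2}\Big|\int_0^1|Q|^p-\int_0^1\kappa^p|Z(N\tau)|^p\Big|\le|\xi|\,\Big|\int_0^1\kappa^{p-1}L'f(Z(N\tau))\Big|+K|\xi|\int_0^1\omega_N(Z(N\tau)).$$
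By symmetry $\mathbb Ef(Z(0))=0$, so Lemma 2 shows that the first integral on the right is $O_{\mathbb P}(N^{-1/2})$. The second has mean $\mathbb E\omega_N(Z(0))\to0$. Since $\xi=O_{\mathbb P}(1)$, the right-hand side is $o_{\mathbb P}(1)$. Together with (16), this proves (1), and hence the theorem. □

**5. Proof of Corollary 1.** By Theorem 5(i) of [3], (A2′) and (A3) hold in the regression model under (A1) whenever the errors are independent and centered with bounded variances. We check (A4′).

By the theorem of Komlós, Major and Tusnády [14] for i.i.d. centered variables with a finite moment of order $q>3$, the errors and a Brownian motion $B$ can be constructed so that $\sum_{i\le k}e_i-B(\sigma^2k)=o(k^{1/q})$ almost surely. Moreover, uniformly in $t\in[0,1]$,
$$M_n(t)=\frac1n\sum_{i\le nt}e_i+O(1/n),\qquad B(\sigma^2nt)-B(\sigma^2\lfloor nt\rfloor)=O_{\mathbb P}\big(\sqrt{\log n}\big).$$
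So (A4′) holds with $B_n(x)=n^{-1/2}B(nx)$ and $L(t)=\sigma^2t$, and Theorem 1 applies. □
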